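# Corrected Subspace Information Criterion for Convex Regularizers — Exponentially Small Bias under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Subspace Information Criterion (GSIC) of Tsuda, Sugiyama and Müller estimates the generalization error of regularized regression. Its bias was shown to be $O(n^{-2})$ when the noise is symmetric and the learned parameter is a polynomial of the outputs. We construct a corrected criterion whose bias is $O(e^{-cn})$ for a fixed number of basis functions. The bound is uniform over convex regularizers, regularization constants, true parameters and noise distributions of bounded variance. The noise distribution is unknown and may be asymmetric or discrete. For polynomial estimators the corrected criterion is exactly unbiased. For the $\ell_1$ norm regularizer and noise with four moments, the correction is $o(1/n)$ in root mean square, so it adds no variance to leading order. We also show that an exponential rate is the best possible: under a mild integrability condition, every criterion has worst-case bias at least $5^{-n}$, even for smooth symmetric noise of known variance.

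## 1 Introduction

A regularized learning machine is usually tuned by minimizing an estimate of its generalization error. A basic question about such an estimate is how nearly unbiased it can be when the noise distribution is unknown.

For linear estimators, Mallows' $C_L$ [2] and the Subspace Information Criterion [3] are exactly unbiased. Tsuda, Sugiyama and Müller [1] extended the latter to non-quadratic regularizers. Their Theorem 1 bounds the bias of the resulting GSIC by $O(n^{-2})$. It assumes symmetric noise and an estimator that is a polynomial of the outputs, which excludes sparse regressors.

For Gaussian noise, Stein's identity [4] gives exact unbiasedness without the polynomial assumption. It covers the $\ell_1$ norm regularizer [5, 6] and has an analogue for specified exponential families [7]. For other noise distributions, Fathi, Goldstein, Reinert and Saumard [8] bound the bias of the uncorrected Stein estimate by Stein kernels and zero-bias couplings.

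A second line of work removes bias by resampling. The closest result is that of Yanagihara and Fujisawa [9], who combine leave-$k$-out criteria to reach any fixed polynomial order of bias in smooth models. The iterated bootstrap reduces bias for smooth functionals [10], and does so faster than any power for band-limited functionals [11]. Without smoothness, such corrections can behave badly [12].

In this paper we determine the attainable order of bias for convex regularizers with a fixed design: it is exponential in $n$. The upper bound requires no smoothness of the regularizer or of the noise distribution. In particular, we do not assume Cramér's condition. The lower bound holds within the noise model of [1]. Some correction of GSIC is necessary, because its own bias can be of exact order $n^{-2}$.

Sec. 2 states the problem. Sec. 3 defines the corrected criterion and gives the main theorem, and Sec. 4 gives the lower bound. Sec. 5 treats sparse regressors, Sec. 6 computes an example, and Sec. 7 concludes. The theorems are proved in the appendices.

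## 2 Preliminaries

We observe
$$y=K\theta^*+\epsilon ,$$
where $K$ is a fixed $n\times p$ design matrix with rows $k_j^T$. Put
$$G=K^TK/n,\qquad V=(K^TK)^{-1},\qquad S=K^Ty .$$
As in [1], $P$ is the known second moment matrix of the basis functions, $\langle\theta,\theta'\rangle=\theta^TP\theta'$ and $\|\theta\|^2=\langle\theta,\theta\rangle$. The generalization error of an estimator $\hat\theta$ is
$$J_G=E\|\hat\theta-\theta^*\|^2 .$$
We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the norm of $L^q(\mathbb R^p)$. Our assumptions are the following.

* **(A1)** For some $\kappa\ge1$, we have $|k_j|\le\kappa$, $G\succeq\kappa^{-2}I$ and $|P|\le\kappa^2$.
* **(A2)** The $\epsilon_j$ are i.i.d. with mean zero and variance $\sigma^2\le1$.
* **(A3)** $\hat\theta=g(S)/n$, where $g:\mathbb R^p\to\mathbb R^p$ is $L$-Lipschitz.

Regularity of the kind in (A1) is implicit in the order estimates of [1, Lemma 2]. The bound $\sigma^2\le1$ is a choice of units once any upper bound on the variance is known.

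Assumption (A3) holds with $L=\kappa^2$ for
$$\hat\theta=\operatorname*{argmin}_\theta\ \frac1n|K\theta-y|^2+\lambda R(\theta),$$
whenever $\lambda>0$ and $R$ is proper, lower semicontinuous and convex. Indeed, the optimality conditions at $S$ and $S'$ and the monotonicity of $\partial R$ give
$$(\hat\theta-\hat\theta')^TG(\hat\theta-\hat\theta')\le(\hat\theta-\hat\theta')^T(S-S')/n .$$

Let $\hat\theta^u=VS$ be the least squares estimator. Expanding the square gives $J_G=E[\mathrm{GSIC}^*]$, where
$$\mathrm{GSIC}^*=\|\hat\theta-\hat\theta^u\|^2+2\Gamma-\sigma^2\operatorname{tr}(PV),\qquad \Gamma=E\langle\hat\theta,\hat\theta^u-\theta^*\rangle .\tag{1}$$
This is the ideal criterion of [1, Definition 1]. The variance has the unbiased estimate $\hat\sigma^2=|y-K\hat\theta^u|^2/(n-p)$, so only $\Gamma$ is difficult to estimate. The computable GSIC is
$$\mathrm{GSIC}=\|\hat\theta-\hat\theta^u\|^2+\frac{2\sigma^2}{n}\operatorname{tr}(PH)-\sigma^2\operatorname{tr}(PV),\tag{2}$$
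where $H$ is the Jacobian of $g$ at $S$. For twice differentiable $R$, we have $H=(G+\frac\lambda2\nabla\nabla R(\hat\theta))^{-1}$, and $H/n$ is the matrix $W^0$ of [1].

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $p,\kappa,L$ and may change from line to line.

## 3 Generalization Error Prediction

### 3.1 Basic Idea

The term $\Gamma$ is a covariance penalty in the sense of Efron [13]. It is an average of terms $E[\epsilon_jh(S)]$ with computable functions $h$. If $h(S)$ did not depend on some block of $p$ outputs, we could estimate $\theta^*$ from that block and replace $\epsilon_j$ by a residual, with no bias at all.

Let $U_r$ replace the $r$-th block by surrogate outputs. Put $D_0=I$ and $D_r=(I-U_1)\cdots(I-U_r)$. Then
$$I=\sum_{r=1}^mU_rD_{r-1}+D_m .\tag{3}$$
This identity is of the kind used in anchored decompositions [14]. Its $r$-th term does not depend on the $r$-th block, so only the remainder $D_m$ causes bias.

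For a nonsmooth function, $D_m$ may grow like $2^m$. We control it by separating frequencies, as in the classical proofs of Edgeworth expansions [15]. Where the characteristic function of the noise has modulus bounded away from one, the unused samples damp the expectation exponentially, and the frequency can be discarded. Where the modulus is close to one, well-chosen surrogates have almost the same phase as the true outputs, and each factor $I-U_r$ is small. A pilot sample identifies the two sets of frequencies and chooses the surrogates.

### 3.2 Blocks and Pilot Filter

Let $N+1=\lfloor n/(4p\kappa^4)\rfloor$. Using only $K$, we form $N+1$ disjoint *units* of $2p$ samples. Unit $a$ consists of two blocks of size $p$, with designs $K_a,K_a'$, outputs $y_{[a]},y_{[a]}'$ and noises $\epsilon_{[a]},\epsilon_{[a]}'$. Appendix A shows that we can arrange
$$|K_a^{-1}|\le A:=(\sqrt p\,\kappa)^{p-1}(\sqrt2\,\kappa)^p .\tag{4}$$
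Define
$$X_a(\theta)=K_a^T\big[(y_{[a]}-K_a\theta)-(y_{[a]}'-K_a'\theta)\big].$$
Note that $S-X_a(\theta)$ does not depend on $y_{[a]}$.

Fix an order $m\ge1$, and set
$$\delta=2^{-4p-10},\qquad \rho=\frac{\sqrt\delta}{12\sqrt p\,\kappa},\qquad M=\Big\lfloor\frac{\delta N}4\Big\rfloor,\qquad \mathcal T=\{t\in\mathbb R^p:|t|\le4^{m+2}\}.$$
Draw $J$ uniformly from $\{1,\dots,n\}$. Set aside the unit containing $J$, or the last unit if none contains it. Put the other $N$ units in uniformly random order. The first $M$ form the *pilot*, the next $m+1$ are renamed $0,1,\dots,m$, and the rest form the *reserve*. We call $J$ and this ordering the *labels*. They are drawn independently of $y$.

Let $\Theta$ be the closed cube of half-width $2A$ centered at the coordinatewise median of the pilot estimates $K_a^{-1}y_{[a]}$. Define
$$\hat Q(t,\theta)=\frac1M\sum_{a\in\text{pilot}}\big[1-\cos(t^TX_a(\theta))\big],\qquad \hat Q_*(t)=\min_{\theta\in\Theta}\hat Q(t,\theta),$$
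$$\tilde\theta=\operatorname*{argmin}_{\theta\in\Theta}\ \max_{t\in\mathcal T}\big[\hat Q(t,\theta)-\hat Q_*(t)\big],\qquad \Omega=\{t\in\mathcal T:\hat Q_*(t)\le2\delta\}.$$
Ties are broken lexicographically. The reason for this choice of $\tilde\theta$ is that $\theta^*$ minimizes the expectation of $\hat Q(t,\cdot)$ for all $t$ at once.

Let $\chi$ be the indicator of the $2\rho$-neighborhood of $\Omega$, convolved with a fixed smooth even probability density supported in $\{|t|\le\rho\}$. Then $0\le\chi\le1$, $\chi=1$ within distance $\rho$ of $\Omega$, and $\chi=0$ beyond distance $3\rho$. Since $0\in\Omega$, we always have $\chi=1$ near the origin.

Fix a smooth even $\beta:\mathbb R^p\to[0,1]$ that equals one for $|t|\le1$ and zero for $|t|\ge2$, and put $\beta_r(t)=\beta(t/4^r)$. Writing $\check q(x)=(2\pi)^{-p}\int q(t)e^{it^Tx}dt$, define the real kernels
$$\psi_r=(\beta_r\chi)^\vee,\qquad \zeta_r=(\beta_r(1-\chi))^\vee .$$

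### 3.3 Corrected GSIC

For $r=0,\dots,m$, let $e_r=y_J-k_J^TK_r^{-1}y_{[r]}$ be the residual of sample $J$ computed from unit $r$. Define
$$h(s)=k_J^TG^{-1}P\,[g(s)-g(s-e_0k_J)],\qquad h_r=h-\zeta_r*h .$$
Let $X_r=X_r(\tilde\theta)$ and $(U_rf)(s)=f(s-X_r)$, and define $D_r$ as in Sec. 3.1. Finally, put
$$Z=\sum_{r=1}^mZ_r,\qquad Z_r=e_r\,(U_rD_{r-1}h_r)(S).$$

**Definition 1 (Corrected GSIC)** *The corrected criterion of order $m$ is*
$$\mathrm{GSICc}=\|\hat\theta-\hat\theta^u\|^2+\frac2nE[Z\mid y]-\hat\sigma^2\operatorname{tr}(PV).$$

Here $E[Z\mid y]$ is a finite average over the labels, so GSICc is a function of the data alone.

**Theorem 1** *There are $c_0>0$ and $n_0$, depending only on $p$ and $\kappa$, such that the following statements hold under (A1) and (A2) for all $n\ge n_0$ and $1\le m\le c_0n$.*

*(a) Under (A3),*
$$\big|E[\mathrm{GSICc}]-J_G\big|\le C\,2^{-m}/n .$$
*In particular, $m=\lfloor c_0n\rfloor$ gives*
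$$E[\mathrm{GSICc}]=J_G+O(e^{-cn}).$$

*(b) Under (A3),*
$$E|\mathrm{GSICc}-\mathrm{GSIC}^*|\le \frac Cn,\qquad E(\mathrm{GSICc}-\mathrm{GSIC}^*)^2\le \frac{C(1+E\epsilon_1^4)}{n^2}.$$

*(c) Suppose, instead of (A3), that $\hat\theta=g(S)/n$ is a polynomial of degree at most $b$, where $1\le b\le m$, and that $E|\epsilon_1|^{2b}<\infty$. Then $E[\mathrm{GSICc}]=J_G$.*

The proof is in Appendix B. The constants in (b) do not depend on $m$, so the fluctuation remains of order $1/n$ at every order of correction. Part (c) treats the estimators of [1, Theorem 1]. Its $2b$ moments, in place of the $b$ stated there, ensure that $J_G$ is finite.

For locally linear estimators, the correction is negligible on the scale $1/n$.

**Theorem 2** *Assume (A1)–(A3). Fix $p,\kappa,L$ and a noise distribution with $E\epsilon_1^4<\infty$. Everything else, including $1\le m\le c_0n$, may depend on $n$. Suppose that the matrix $H=H(y)$ used in (2) satisfies $|H|\le L$ and, for every fixed $B>0$,*
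$$\sup_{|x|\le B}|g(S+x)-g(S)-Hx|\to0\quad\text{in probability}.\tag{5}$$
*Then $E(\mathrm{GSICc}-\mathrm{GSIC})^2=o(n^{-2})$.*

The proof is in Appendix F. Condition (5) holds if $\lambda$ is bounded and $R$ is convex with a uniformly continuous Hessian, because moving $S$ by $x$ moves $\hat\theta$ by at most $L|x|/n$. Sec. 5 verifies it for the $\ell_1$ norm.

## 4 Limit of Bias Correction

Consider the simplest sparse regressor: $p=1$, $k_j=P=1$, $R(\theta)=|\theta|$ and a fixed $\lambda=2\tau>0$. Then
$$\hat\theta=\operatorname{sign}(\bar y)\,(|\bar y|-\tau)_+ .\tag{6}$$

**Theorem 3** *The following holds for all $n$ larger than a number depending only on $\tau$. Let $T(y)$ be any statistic such that $E|T|\le e^n$ for every $\theta^*$ under standard normal noise. Then there are a parameter $\theta^*$ and a smooth, symmetric, sub-Gaussian noise density of variance exactly one for which*
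$$|E[T]-J_G|\ge5^{-n}.$$

The proof is in Appendix G. GSICc meets the integrability condition by Theorem 1(b) and $|\hat\theta-\bar y|\le\tau$. Hence the smallest worst-case bias among such criteria is $e^{-\Theta(n)}$.

## 5 Applying the Corrected GSIC to Sparse Regression

Theorem 1 applies directly to $R(\theta)=\sum_i|\theta_i|$, without the smooth approximation used in [1]. We now verify (5) for any sequence $\lambda=\lambda_n>0$, assuming $\sigma>0$.

Let $\mathcal A$ be the support of $\hat\theta$ and $s_{\mathcal A}$ its signs. The optimality conditions are
$$\hat\theta_{\mathcal A}=G_{\mathcal{AA}}^{-1}\Big(\frac{S_{\mathcal A}}n-\frac\lambda2s_{\mathcal A}\Big),\qquad s_i\hat\theta_i\ge0\ \ (i\in\mathcal A),\qquad \Big|\frac{S_i}n-G_{i\mathcal A}\hat\theta_{\mathcal A}\Big|\le\frac\lambda2\ \ (i\notin\mathcal A).$$
Take $H$ to be $G_{\mathcal{AA}}^{-1}$ padded with zeros, so that $|H|\le\kappa^2$. Over all sign patterns, the inequalities define at most $2p3^p$ hyperplanes in the variable $S$. The supremum in (5) is zero unless $S$ is within distance $B$ of one of them.

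For a unit vector $u$, the sum $u^TS$ has variance at least $n\sigma^2/\kappa^2$, and its centered summands have bounded third absolute moments. By the Berry–Esseen theorem, it lies in any given interval of length $2B$ with probability $O(n^{-1/2})$, uniformly in $u$ and the interval. This proves (5).

## 6 Illustrative Example

We show that the uncorrected criterion cannot satisfy Theorem 1(a). Take (6), Laplace noise of variance one and $\theta^*=\tau-n^{-1/2}$.

The sum $\Sigma_n$ of $n$ noise variables has characteristic function $(1+t^2/2)^{-n}$. Differentiating it and inverting the Fourier transform gives $E[\Sigma_nf(\Sigma_n)]=nE[f'(\Sigma_{n+1})]$ for Lipschitz $f$. The threshold at $-\tau$ has an exponentially small effect, so
$$E[\mathrm{GSIC}]-J_G=\frac2n\big[\Pr(\Sigma_n>\sqrt n)-\Pr(\Sigma_{n+1}>\sqrt n)\big]+o(n^{-2}).$$
Let $\gamma$ and $\Phi$ be the standard normal density and distribution function. The Edgeworth expansion [15, Ch. XVI] gives, uniformly in $x$,
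$$\Pr(\Sigma_n\le x\sqrt n)=\Phi(x)-\frac{(x^3-3x)\gamma(x)}{8n}+o(n^{-1}).$$
The bias of GSIC is therefore $-(\gamma(1)+o(1))n^{-2}$. In the same problem, GSICc of order $\lfloor c_0n\rfloor$ has bias $O(e^{-cn})$.

## 7 Concluding Remarks

The generalization error of convex regularized regression can be estimated with exponentially small bias, knowing only a bound on the noise variance. A faster rate is impossible in general, even for the $\ell_1$ norm in one dimension.

The results concern a fixed number of basis functions, and the constants deteriorate rapidly with $p$. The construction establishes what is attainable, and we make no claim of computational efficiency. The best constant in the exponent and the case of growing $p$ remain open.

## A Derivation of the Corrected GSIC

**Blocks.** While fewer than $n/(2\kappa^4)$ rows have been used, the remaining rows satisfy $\sum_j(k_j^Tu)^2\ge n/(2\kappa^2)$ for every unit vector $u$. So one of them has $|k_j^Tu|\ge1/(\sqrt2\kappa)$. We can therefore choose $p$ rows successively, each at distance at least $1/(\sqrt2\kappa)$ from the span of the preceding ones. This gives $|\det K_a|\ge(\sqrt2\kappa)^{-p}$ and $|K_a|\le\sqrt p\kappa$, which imply (4). Any $p$ further rows form $K_a'$. The procedure can be repeated $N+1$ times.

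**Deterministic bounds.** The multipliers $\beta_r\chi$ and $\beta_r(1-\chi)$ have supports of volume at most $C4^{pr}$. Their derivatives up to order $2p+2$ are bounded by $C$. Integration by parts gives
$$|\psi_r(x)|+|\zeta_r(x)|\le C4^{pr}(1+|x|)^{-2p-2}.\tag{7}$$
Under (A3), we also have
$$\|h\|_\infty\le C|e_0|,\qquad \operatorname{Lip}(h)\le C .\tag{8}$$
Moreover,
$$e_r=\epsilon_J-k_J^TK_r^{-1}\epsilon_{[r]},\qquad |e_r|\le|\epsilon_J|+C|\epsilon_{[r]}| .\tag{9}$$
These bounds make the expectations below finite.

**The covariance term.** Given the labels, $S-e_0k_J$ does not depend on $\epsilon_J$. Also $\hat\theta^u-\theta^*=n^{-1}\sum_jG^{-1}k_j\epsilon_j$. Hence
$$E[\epsilon_Jh(S)]=E[\epsilon_Jk_J^TG^{-1}Pg(S)]=n\Gamma .\tag{10}$$

Given the labels, none of $S-X_r$, $X_1,\dots,X_{r-1}$ and $h_r$ depends on $\epsilon_{[r]}$ when $r\ge1$. By (9), it follows that
$$E[Z_r]=E[\epsilon_J(U_rD_{r-1}h_r)(S)].$$
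Summing over $r$ and using (3) and (10), we obtain
$$\begin{aligned}n\Gamma-E[Z]={}&E[\epsilon_J(D_mh_{m+1})(S)]+E[\epsilon_J(D_m(\zeta_{m+1}*h))(S)]\\&+\sum_{r=1}^mE[\epsilon_J(U_rD_{r-1}(\zeta_r*h))(S)].\end{aligned}\tag{11}$$
By (1), the bias of GSICc equals $2(E[Z]-n\Gamma)/n$.

## B Proof of Theorem 1

Given $J$, average over the $N$ retained units, with expectations over the noise only, and put
$$Q(t,\theta)=\frac1N\sum_aE\big[1-\cos(t^TX_a(\theta))\big],\qquad Q_*(t)=Q(t,\theta^*).$$
Let $w_a(t)=|E\exp(it^TK_a^T\epsilon_{[a]})|^2$. The vectors $\epsilon_{[a]}$ and $\epsilon_{[a]}'$ are independent and identically distributed, so
$$E\cos(t^TX_a(\theta))=w_a(t)\cos\big(t^TK_a^T(K_a-K_a')(\theta^*-\theta)\big).$$
Consequently,
$$Q(t,\theta)\ge Q_*(t)=\frac1N\sum_a(1-w_a(t))\qquad\text{for all }t,\theta .\tag{12}$$

We take $c_0$ small and $n_0$ large, so that in particular $M+m+1\le\delta N/2$. Three lemmas are needed. Their exponents $c$ depend only on $p$ and $\kappa$, and do not change when $c_0$ is decreased further.

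**Lemma 1** *There is an event $\mathcal G$, determined by $J$ and the pilot, such that $\Pr(\mathcal G^c)\le Ce^{-cn}$ and, on $\mathcal G$,*
$$Q_*(t)>\delta\quad(t\in\mathcal T\setminus\Omega),\qquad Q(t,\tilde\theta)\le8\delta\quad(t\in\mathcal T\cap\operatorname{supp}\chi).$$

**Lemma 2** *For $1\le r\le m+1$, the variable $Y_r=\|D_{r-1}\psi_r\|_1$ satisfies $E[Y_r^2]\le C4^{-r}$.*

**Lemma 3** *For $1\le r\le m+1$ and each $\mathcal I\subset\{1,\dots,m\}$,*
$$\Big|E\Big[\epsilon_J\,(\zeta_r*h)\Big(S-\sum_{l\in\mathcal I}X_l\Big)\Big]\Big|\le C4^{pr}e^{-cn}.$$

They are proved in Appendices C–E.

**Part (a).** Write $h_r=(h-\check\beta_r*h)+\psi_r*h$. Since $\int\check\beta_r=1$ and $\int|x||\check\beta_r(x)|dx\le C4^{-r}$, (8) gives $\|h-\check\beta_r*h\|_\infty\le C4^{-r}$. The operator $D_{r-1}$ is a signed sum of $2^{r-1}$ translations. Therefore
$$\|D_{r-1}h_r\|_\infty\le C2^{-r}+C|e_0|Y_r .\tag{13}$$

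Given the labels, $Y_r$ depends only on the pilot and on units $1,\dots,r-1$. It is thus conditionally independent of $(\epsilon_J,e_0)$, and of $(\epsilon_J,e_0,e_r)$ if $r\le m$. By (9), (13) and Lemma 2, the first term on the right of (11) is at most $C2^{-m}$ in absolute value.

The other terms expand into at most $2^{m+1}$ expectations covered by Lemma 3. Their total is at most $C2^{(2p+1)m}e^{-cn}$, which is at most $C2^{-m}$ when $c_0$ is small. This proves (a).

**Part (b).** The same conditional independence, with (9), (13) and Lemma 2, gives
$$E|Z_r|\le C2^{-r},\qquad E[Z_r^2]\le C(1+E\epsilon_1^4)4^{-r}.\tag{14}$$
Hence $E|Z|\le C$ and $E[Z^2]\le C(1+E\epsilon_1^4)$. Jensen's inequality transfers these bounds to $E[Z\mid y]$. Finally, $|n\Gamma|\le C$ by (8)–(10), $\operatorname{tr}(PV)\le C/n$, and $\hat\sigma^2\le|\epsilon|^2/(n-p)$. This proves (b).

**Part (c).** Now $h$ is a polynomial of degree at most $b-1$. The Fourier transform of $\zeta_r$ vanishes near zero, so all moments of $\zeta_r$ vanish and $\zeta_r*h=0$. Each factor $I-U_r$ lowers the degree, so $D_mh=0$.

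Since $|\tilde\theta|\le C(1+|y|)$, the integrands leading to (11) are bounded by polynomials in $|y|$ of degree $b+1\le2b$. Thus (11) remains valid, and its right side is zero. ∎

## C Proof of Lemma 1

We use Maclaurin's inequality: for nonnegative numbers, the average product over all subsets of size $l$ is at most the $l$-th power of their average. We condition on $J$ throughout.

**Localization.** By (4) and Chebyshev's inequality, each coordinate of $K_a^{-1}\epsilon_{[a]}$ exceeds $2A$ in absolute value with probability at most $1/4$. Hoeffding's inequality [16] then gives $\Pr(\theta^*\notin\Theta)\le pe^{-M/8}$. If $\theta^*\in\Theta$, then $\Theta$ lies in the deterministic cube $\Theta^*$ of half-width $4A$ around $\theta^*$.

**Uniform approximation.** Fix $(t,\theta)$. The variables $1-\cos(t^TX_a(\theta))$ are independent and lie in $[0,2]$. Apply Maclaurin's inequality to their moment generating functions, and then Hoeffding's lemma to their mixture. This gives
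$$E\exp\{sM(\hat Q-Q)\}\le e^{Ms^2/2}\quad(s\in\mathbb R),\qquad\text{so}\qquad \Pr(|\hat Q-Q|>\delta/2)\le2e^{-M\delta^2/8}.$$

Put $\Lambda=\exp(M\delta^2/(48p))$. Our choice of $c_0$ and $n_0$ can ensure $4^{m+2}\le\Lambda$. By Markov's inequality, the pilot average of $|X_a(\theta^*)|$ is at most $\Lambda$, except with probability $C/\Lambda$. In that case both $\hat Q$ and $Q$ are $C\Lambda$-Lipschitz on $\mathcal T\times\Theta^*$.

Take a net of this set whose mesh is a sufficiently small multiple of $\delta/\Lambda$. It needs at most $C\Lambda^{3p}=Ce^{M\delta^2/16}$ points. A union bound shows that
$$\mathcal G=\Big\{\theta^*\in\Theta,\ \sup_{\mathcal T\times\Theta^*}|\hat Q-Q|\le\delta\Big\}$$
has probability at least $1-Ce^{-cn}$.

**Consequences.** On $\mathcal G$, (12) gives $|\hat Q_*-Q_*|\le\delta$ on $\mathcal T$. Thus $Q_*>\delta$ on $\mathcal T\setminus\Omega$, and $Q_*\le3\delta$ on $\Omega$. The objective defining $\tilde\theta$ is at most $2\delta$ at $\theta^*$. Hence, for $t\in\mathcal T$,
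$$Q(t,\tilde\theta)\le\hat Q(t,\tilde\theta)+\delta\le\hat Q_*(t)+3\delta\le Q_*(t)+4\delta .$$

Since $1-\cos x=|1-e^{ix}|^2/2$ and $E|X_a(\theta^*)|^2\le2p\kappa^2$, the triangle inequality in $L^2$ shows that $\sqrt{Q_*}$ is $\sqrt p\kappa$-Lipschitz. Within distance $3\rho$ of $\Omega$, we therefore have $\sqrt{Q_*}\le(\sqrt3+\frac14)\sqrt\delta\le2\sqrt\delta$. This gives $Q(t,\tilde\theta)\le8\delta$ on $\mathcal T\cap\operatorname{supp}\chi$. ∎

## D Proof of Lemma 2

Let $\mathcal F$ be generated by $J$ and the identities and outputs of the pilot units. Given $\mathcal F$, units $1,\dots,r-1$ are sampled without replacement from $N-M\ge N/2$ units, whose noises are independent of each other and of $\mathcal F$. On $\mathcal G$, Maclaurin's inequality and Lemma 1 give, for $t\in\operatorname{supp}(\beta_r\chi)\subset\mathcal T$,
$$E\Big[\prod_{l=1}^{r-1}|1-e^{-it^TX_l}|^2\,\Big|\,\mathcal F\Big]\le\big(4Q(t,\tilde\theta)\big)^{r-1}\le(32\delta)^{r-1}.$$
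Put $f=D_{r-1}\psi_r$. By Plancherel's theorem,
$$E[\|f\|_2^2\mid\mathcal F]\le C4^{pr}(32\delta)^{r}\qquad\text{on }\mathcal G.$$

The function $f$ is a signed sum of $2^{r-1}$ translates of $\psi_r$. So (7) gives $\int|f|^{1/2}\le C2^{(p+1)r}$, whatever the sizes of the translations. By Hölder's inequality,
$$\|f\|_1^2\le\Big(\int|f|^2\Big)^{2/3}\Big(\int|f|^{1/2}\Big)^{4/3}.$$
Jensen's inequality and the value of $\delta$ now give
$$E[Y_r^2\,1_{\mathcal G}]\le C(2^{4p+7}\delta)^{2r/3}=C4^{-r}.$$

On $\mathcal G^c$, (7) gives $Y_r\le C2^{(2p+1)r}$. This event contributes at most $C4^{(2p+1)r}e^{-cn}$, which is at most $C4^{-r}$ when $c_0$ is small. ∎

## E Proof of Lemma 3

Condition on the labels and on all noise outside the first blocks of the reserve units. This fixes $\epsilon_J$, $h$, $\zeta_r$, the $X_l$ and the occurrence of $\mathcal G$. The only random part of $S$ is then
$$W=\sum_{a\in\text{reserve}}K_a^T\epsilon_{[a]} .$$
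Let $F(x)=E_W[\zeta_r(x+W)]$. The conditional expectation in question is $\epsilon_J$ times a value of $F*h$. By (8), its absolute value is at most $C|\epsilon_Je_0|\,\|F\|_1$.

If $\beta_r(t)(1-\chi(t))\ne0$, then $t\in\mathcal T\setminus\Omega$. On $\mathcal G$, (12) and Lemma 1 give
$$|E_We^{it^TW}|^2=\prod_{a\in\text{reserve}}w_a(t)\le\exp\{-NQ_*(t)+M+m+1\}\le e^{-\delta N/2}.$$
Fourier inversion yields $\|F\|_\infty\le C4^{pr}e^{-\delta N/4}$.

Also, (7) and $E_W|W|\le C\sqrt n$ give $\int|x||F(x)|dx\le C4^{pr}\sqrt n$. Splitting the integral at radius $B=\exp(\delta N/(4p+4))$, we obtain
$$\|F\|_1\le C4^{pr}\big(B^pe^{-\delta N/4}+\sqrt n/B\big)\le C4^{pr}e^{-cn}\qquad\text{on }\mathcal G .$$

On $\mathcal G^c$, we use $\|F\|_1\le C4^{pr}$. Given the labels, $|\epsilon_Je_0|$ is independent of $\mathcal G$ and has mean at most $C$. Taking expectations and applying Lemma 1 completes the proof. ∎

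## F Proof of Theorem 2

Put $h^\circ=e_0k_J^TG^{-1}PHk_J$ and $Z^\circ=e_1h^\circ$. We first show that $Z-Z^\circ\to0$ in $L^2$.

The variable $e_0$ is bounded in probability. So (5) gives $\sup_{|x|\le B}|h(S+x)-h^\circ|\to0$ in probability for each $B$. For fixed $r$, the same is true of $h_r$. Indeed, $\int\zeta_r=0$, the kernel has the integrable envelope (7), and $|h-h^\circ|\le C|e_0|$.

Each $X_l$ is bounded in probability, since $\tilde\theta\in\Theta^*$ on $\mathcal G$. As $D_{r-1}$ annihilates constants for $r\ge2$, we get $Z_1-Z^\circ\to0$ and $Z_r\to0$ in probability for each fixed $r\ge2$. Here $Z_r=0$ for $r>m$.

By (7)–(9), these variables are bounded by
$$C4^{(p+1)r}(|\epsilon_J|+|\epsilon_{[0]}|)(|\epsilon_J|+|\epsilon_{[r]}|).$$
This bound is square integrable, and its distribution does not depend on $n$. So the convergence also holds in $L^2$. The summable bounds (14) then give $Z-Z^\circ\to0$ in $L^2$.

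Next,
$$E[Z^\circ\mid y]=\sigma^2\operatorname{tr}(PH)+\operatorname{tr}(G^{-1}PH\,\Xi),\qquad \Xi=E[(e_0e_1-\sigma^2)k_Jk_J^T\mid y].$$
For fixed labels, $e_0e_1-\sigma^2$ has mean zero and bounded variance, and involves $2p+1$ samples. A given sample is among these with probability at most $1/n+2/N$. Two independent draws of the labels therefore involve disjoint samples, except with probability $O(1/n)$. Writing the square of each entry of $\Xi$ as an average over two such draws gives $E|\Xi|^2=O(1/n)$.

Thus $E[Z\mid y]-\sigma^2\operatorname{tr}(PH)\to0$ in $L^2$. Since $\hat\sigma^2\to\sigma^2$ in $L^2$ and $\operatorname{tr}(PV)\le C/n$, the theorem follows. ∎

## G Proof of Theorem 3

In this appendix constants may depend on $\tau$, but not on $T$.

**Two noise densities.** For large $\omega$, let
$$q_\omega(x)=1+\tfrac12\cos(\omega x)-2e^{-3\omega^2/8}\cos(\omega x/2),\qquad z_\omega=\int\gamma q_\omega=1-\tfrac32e^{-\omega^2/2}.$$
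Then $\gamma q_\omega/z_\omega$ is a smooth symmetric density bounded by $3\gamma$. The identity $\int(x^2-1)\gamma(x)\cos(\omega x)dx=-\omega^2e^{-\omega^2/2}$ shows that its variance is exactly one. Take $\omega_\pm=10n\pm n^{-1/2}$, and let $b_\pm(\theta^*)$ be the bias of $T$ under these two densities.

Let $u\sim N(0,1/n)$ and $\xi_1,\dots,\xi_n\sim N(0,1)$ be independent, and put $y_j=\tau+u+\xi_j$. Define
$$I_\pm=z_{\omega_\pm}^nE\big[e^{in\omega_\mp u}b_\pm(\tau+u)\big]=E\Big[\big(T-(\hat\theta-\tau-u)^2\big)e^{in\omega_\mp u}\prod_jq_{\omega_\pm}(\xi_j)\Big].$$
We have $|I_\pm|\le\sup|b_\pm|$, so it suffices to bound $|I_+-I_-|$ from below.

Put $s=\bar y-\tau$, so that $s\sim N(0,2/n)$. Given $y$, the variable $u$ is $N(s/2,1/(2n))$. Hence $d=s-2u=\bar\xi-u$ is $N(0,2/n)$ and independent of $y$.

**Only the top frequency matters.** Expand the product into exponentials $\exp(i\sum_jt_j\xi_j)$, where $t_j/\omega_\pm\in\{-1,-\frac12,0,\frac12,1\}$. The absolute values of the coefficients sum to at most $2^n$. The term with all $t_j=\omega_\pm$ has coefficient $4^{-n}$.

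In any other term, substitute $\xi_j=y_j-\tau-u$. The resulting frequency in $u$ is $\eta=n\omega_\mp-\sum_jt_j$, and for large $n$,
$$4n\le\omega_\pm/2-2\sqrt n\le\eta\le21n^2 .$$
Consequently, for $l=0,1,2$,
$$|E[u^le^{i\eta u}\mid y]|\le C(n+|s|)^le^{-\eta^2/(4n)}\le C(n+|s|)^le^{-4n}.$$
Since $E|T|\le e^n$ and $|\hat\theta-\tau|\le|s|+\tau$, these terms contribute at most $C2^n(e^n+n^2)e^{-4n}=O(e^{-2n})$.

For the top term, put $a(s)=\hat\theta-\tau-s/2$. Then $\hat\theta-\tau-u=a(s)+d/2$ and $n(\omega_\mp u+\omega_\pm\bar\xi)=10n^2s\pm\sqrt n\,d$. Therefore
$$I_\pm=4^{-n}E\Big[\big(T-(a(s)+d/2)^2\big)e^{10in^2s\pm i\sqrt nd}\Big]+O(e^{-2n}).$$

**The statistic cancels.** In the difference, only the part of $T-(a(s)+d/2)^2$ that is odd in $d$ survives. Using $E[d\sin(\sqrt nd)]=2/(e\sqrt n)$, we obtain
$$|I_+-I_-|=\frac{4^{1-n}}{e\sqrt n}\,\big|E[a(s)e^{10in^2s}]\big|+O(e^{-2n}).$$

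By (6), $a(s)=s_+-(-s-2\tau)_+-\tau-s/2$. The second term contributes $O(e^{-n\tau^2})$ to the expectation, by the normal tail bound. The affine terms contribute $O(ne^{-100n^3})$. For the first term, two integrations by parts and the Riemann–Lebesgue lemma give
$$\int_0^\infty x\gamma(x)e^{i\nu x}dx=-\frac{\gamma(0)+o(1)}{\nu^2}\qquad(\nu\to\infty).$$
Taking $\nu=10n^2\sqrt{2/n}$ shows that $|E[s_+e^{10in^2s}]|\ge cn^{-7/2}$.

Thus $|I_+-I_-|\ge c\,4^{-n}n^{-4}$, which exceeds $2\cdot5^{-n}$ for large $n$. At least one of $|b_+|$ and $|b_-|$ therefore exceeds $5^{-n}$ somewhere. ∎
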